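# Replicability is Priced by Connectivity in Structured Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic bandit algorithms that, with probability $1-\rho$, repeat their actions when rerun on fresh rewards. Existing regret bounds for such algorithms contain a term of order $\rho^{-2}$. Komiyama et al. (2024) asked whether this term remains when the gaps are known, or when only the numbers of draws must be repeated. We determine the cost of replicability for every finite-armed Gaussian model class. For an arbitrary set of $d$-dimensional linear models, a min–max formula decides which instance-dependent regret bounds a replicable algorithm can meet, up to a factor polynomial in $d$ and logarithms. The formula measures how far one can travel inside the class in $1/\rho$ statistically indistinguishable steps. Its lower bound assumes only that fixed-design tests keep their level, so valid testing costs as much as replicability. The overhead is $\rho^{-2}$ in convex classes, drops to $\rho^{-1}$ when the smallest gap is known, and is polylogarithmic when all gaps are known. A second formula characterizes replicability of the numbers of draws, up to $T^{o(1)}$ factors for a fixed number of arms. This relaxation can be exponentially cheaper.

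## 1 Introduction

An experiment is convincing when someone else can run it again and see the same thing. Adaptive experiments make this difficult, because the noise in early measurements decides what is measured later.

The basic model of an adaptive experiment is the *multi-armed bandit* (Lai and Robbins, 1985). A learner draws one of $K$ arms in each of $T$ rounds. Its *regret* is the expected reward lost relative to the best arm. The learner often knows that the mean rewards belong to some class $\Theta$. They may be linear in known features, unimodal, or separated by known gaps. This is the *structured* bandit problem (Graves and Lai, 1997).

### 1.1 Replicability

An algorithm is $\rho$-replicable if two runs with the same random seed and independent rewards draw the same sequence of arms with probability at least $1-\rho$ (Impagliazzo et al., 2022; Esfandiari et al., 2023). Komiyama et al. (2024) pointed out a statistical benefit: a test designed for fixed sample sizes can be applied to the resulting data, and its error probability grows by at most $\rho$.

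They showed that, for fixed $K$, replicability adds about $1/(\rho\Delta)^2$ draws of an arm with gap $\Delta$, and that this is necessary for two arms. Deb and Banerjee (2026) determined the worst-case dependence on $K$. These lower bounds concern unstructured means.

**Example 1 (Known effect size).** Two treatments differ by a known amount $\Delta$, and the question is which is better. An analyst wants to test at level $10^{-4}$, so she needs $\rho<10^{-4}$. An overhead of $\rho^{-2}$ rules the experiment out. An overhead of $\log(1/\rho)$ does not.

Komiyama et al. conjectured that the $\rho^{-2}$ term disappears when the gaps are known. They also asked whether a relaxed requirement can remove it, and proposed replicating only the numbers of draws. Behind both questions is a general one: what does replicability cost in a given class, and is there a cheaper way to obtain valid tests?

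### 1.2 Main results

Fix a design, and call two models of $\Theta$ *linked* if the design cannot reliably tell them apart. An ordinary algorithm must choose arms that are affordable for all models within one link of the truth. We show that a $\rho$-replicable algorithm must do so for all models within $1/\rho$ links, and that this is enough. A chain of links has to stay inside $\Theta$, so the price of replicability depends on how $\Theta$ is connected.

After the setup (Section 2), we express this condition as a number $\Gamma$ (Section 3). We give an algorithm that attains $\Gamma$ (Section 4) and a matching lower bound (Section 5). Both are nonasymptotic, apply to any instance-dependent regret target, and need no regularity of $\Theta$. The lower bound covers every algorithm under which fixed-design tests remain valid.

Section 6 evaluates $\Gamma$ for several classes and proves the known-gap conjecture, with the optimal leading constant for two arms. Section 7 treats replicability of the numbers of draws. Table 1 summarizes the consequences.

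**Table 1.** Regret for fixed $K$ and sufficiently large $T$, up to logarithmic factors. $\Delta$ is the smallest gap.

| Class | Previous work | This work |
|---|---|---|
| Arbitrary | Unstructured and linear upper bounds apply | $\Gamma$, tight (Theorems 3 and 4) |
| Convex | Lower bounds for unstructured means | $\rho^{-2}\times$ ordinary regret at horizon $\rho^2T$ (Corollary 6) |
| $\Delta$ known, $K\ge3$ | At most $1/(\rho^2\Delta)$ | $\min\{1/(\rho\Delta),1/\Delta^2\}$, tight (Corollary 7) |
| All gaps known | Conjectured to be free of $\rho^{-2}$ | At most $1/\Delta$ (Corollary 7) |
| $\mu_2=-\mu_1$ | At most $1/(\rho^2\Delta)$ | $1/(\rho^2\Delta)$ for sequences, $1/\Delta$ for counts (Corollary 12) |

## 2 Problem Setup

There are $K\ge2$ arms with known features $x_i\in\mathbb R^d$, $\|x_i\|_2\le1$. The unknown parameter $\theta$ lies in a known nonempty set $\Theta\subseteq[-1,1]^d$. Arm $i$ has mean $\mu_i(\theta)=x_i^\top\theta\in[-1,1]$ and gap $\Delta_i(\theta)=\max_j\mu_j(\theta)-\mu_i(\theta)$. A *$K$-armed class* is the case $d=K$, $x_i=e_i$, in which $\Theta$ is an arbitrary set of mean vectors.

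The *dataset* $\mathcal D$ has one row for each arm. Its entries are independent, and those of row $i$ have law $N(\mu_i(\theta),1)$. Drawing an arm reveals the next entry of its row. Our upper bounds hold for any $1$-subgaussian noise.

An algorithm uses a seed $U$ independent of $\mathcal D$. Let $A=(I_1,\dots,I_T)$ be its sequence of draws and $N=(N_1,\dots,N_K)$ its vector of counts. Its regret is
$$R(\theta)=\sum_i\Delta_i(\theta)\,\mathbb E_\theta N_i .$$
A *target* is any function $r:\Theta\to(0,\infty)$ bounded away from zero. Constant targets correspond to minimax regret.

**Definition 1 (Replicability).** Let $\rho\in(0,1]$. An algorithm is *$\rho$-replicable* if, for every $\theta\in\Theta$, two runs with the same seed and independent datasets produce the same $A$ with probability at least $1-\rho$. It is *$\rho$-count-replicable* if this holds for $N$.

**Definition 2 (Validity).** A *test* is a family of functions $\phi_a(\mathcal D)\in[0,1]$, one for each sequence $a\in[K]^T$, where $\phi_a$ depends only on the entries that $a$ reveals. It has *level $\alpha$ at $\theta$* if $\mathbb E_\theta\phi_a(\mathcal D)\le\alpha$ for every fixed $a$. An algorithm is *$\rho$-valid* if
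$$\mathbb E_\theta\,\phi_A(\mathcal D)\le\alpha+\rho$$
for every $\theta\in\Theta$, every $\alpha$, and every test of level $\alpha$ at $\theta$. It is *$\rho$-count-valid* if this holds for the tests that depend on $a$ only through its counts.

Every algorithm is $1$-replicable and $1$-valid. We write $\iota=\log(edKT/\rho)$. The notation $X\lesssim Y$ means $X\le C(d\iota)^CY$ for a universal constant $C$. Total variation distance is denoted by $\mathrm{TV}$.

## 3 General Bound along Chains of Models

Let $\pi_{\mathcal D}$ be the law of $A$ given the dataset, and let $\pi_\theta=\mathbb E_\theta\pi_{\mathcal D}$.

**Lemma 1.** A $\rho$-replicable algorithm is $\rho$-valid. A $\rho$-valid algorithm satisfies $\mathbb E_\theta\mathrm{TV}(\pi_{\mathcal D},\pi_\theta)\le2\rho$. Both statements hold for the count notions, with $N$ in place of $A$.

It follows that a valid algorithm behaves almost identically on two models that it cannot distinguish.

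**Lemma 2 (One link).** Consider a $\rho$-valid algorithm, a function $Y$ of $A$, and $\theta,\theta'\in\Theta$. Suppose that, for each value $y$, the probability $\mathbb P(Y=y\mid\mathcal D)$ depends only on the first $n_i(y)$ entries of each row $i$, where
$$\sum_i n_i(y)\,(\mu_i(\theta)-\mu_i(\theta'))^2\le1 .$$
Then the laws of $Y$ under $\theta$ and $\theta'$ are within $8\rho$ in total variation. The same holds for a $\rho$-count-valid algorithm if $Y$ is a function of $N$.

A *design* is a matrix $V=\lambda I+\sum_im_ix_ix_i^\top$ with $\lambda>0$ and real $m_i\ge0$. Write $\|z\|_V^2=z^\top Vz$.

**Definition 3 (Chain distance).** A *link* of $V$ is a pair $\theta,\theta'\in\Theta$ with $\|\theta-\theta'\|_V\le1$. The distance $\mathrm{dist}_V(\theta,\theta')$ is the least number of links needed to go from $\theta$ to $\theta'$, possibly infinite. The ball $B_V(\theta,L)$ consists of the points of $\Theta$ within distance $L$ of $\theta$.

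Set
$$w_V(i)=\|x_i\|_{V^{-1}}^2+1/T .$$
About $1/w_V(i)$ draws of arm $i$ either double the information on that arm or exhaust the horizon. In a $K$-armed class, designs have the form $V=\mathrm{diag}(m)$ with $m_i>0$, and $w_V(i)=1/m_i+1/T$.

**Definition 4 (Chain complexity).** For an integer $L\ge1$ and a target $r$, let
$$\Gamma_L(r)=\sup_{V}\ \sup_{\theta\in\Theta}\ \min_{i\in[K]}\ \sup_{\theta'\in B_V(\theta,L)}\ \frac{\Delta_i(\theta')}{w_V(i)\,r(\theta')} .$$

This is the value of a game. Nature shows a design and a model, and the learner names an arm. Nature then walks $L$ links, and the learner pays for doubling its information on that arm at the endpoint.

The value is nondecreasing in $L$, and for every integer $a\ge1$,
$$\Gamma_{aL}(r)\le a^2\,\Gamma_L(r).\tag{1}$$
Indeed, keeping every $a$-th point of a chain gives $B_V(\theta,aL)\subseteq B_{V/a^2}(\theta,L)$, and $w_{V/a^2}\le a^2w_V$.

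## 4 An Algorithm for an Arbitrary Class

Replicable Chain Exploration (RCE) draws a single arm in each phase. It prefers arms that are far, in chain distance, from every model under which they would be too expensive. Its parameters are
$$P=1+\lceil d\log_{3/2}(1+T)\rceil,\qquad \beta=64\bigl(2\log(4T/\rho)+d\log(1+T)\bigr),$$
$$b=4P/\rho,\qquad M=2+\lceil b\log(PKT)\rceil .$$
Fix a finite set $\mathcal C\subseteq\Theta$ such that every point of $\Theta$ is within Euclidean distance $T^{-1/2}$ of $\mathcal C$.

> **Algorithm 1: Replicable Chain Exploration, with target $r$.** Repeat until round $T$:
>
> 1. Summing over past rounds, with rewards $y_t$, set $V=\frac1{64d}I+\frac1\beta\sum_tx_{I_t}x_{I_t}^\top$ and $\hat\theta=(\beta V)^{-1}\sum_tx_{I_t}y_t$.
> 2. Let $\bar\theta$ be a point of $\mathcal C$ nearest to $\hat\theta$ in $\|\cdot\|_V$.
> 3. For each arm, let $Z_i=\{\theta'\in\Theta:\Delta_i(\theta')>\Gamma_M(r)\,w_V(i)\,r(\theta')\}$ and $s_i(\cdot)=\min\{M,\mathrm{dist}_V(\cdot,Z_i)\}$.
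> 4. From the seed, draw fresh independent exponential variables $E_1,\dots,E_K$ with mean $b$.
> 5. Draw an arm $i$ maximizing $s_i(\bar\theta)+E_i$ for $\lceil\beta/w_V(i)\rceil$ rounds.

The distance to the empty set is infinite.

**Theorem 3.** For every $\Theta$, $T$, $\rho$ and target $r$, RCE is $\rho$-replicable. At every $\theta\in\Theta$,
$$R(\theta)=O\bigl(d^4\iota^6\,\Gamma_{\lfloor1/\rho\rfloor}(r)\,r(\theta)+d\iota\bigr).$$

## 5 Regret Lower Bound for Valid Algorithms

**Theorem 4.** If a $\rho$-valid algorithm satisfies $R(\theta)\le r(\theta)$ for all $\theta\in\Theta$, then
$$\Gamma_{\lfloor1/\rho\rfloor}(r)\le6144\,(d+1)^6 .$$

By Lemma 1, this applies to $\rho$-replicable algorithms. Thus, up to the stated factors, a target $r\ge1$ is attainable exactly when $\Gamma_{\lfloor1/\rho\rfloor}(r)$ is bounded. In particular, the minimax regret $R^*_\rho$ of $\rho$-replicable algorithms satisfies
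$$\Gamma_{\lfloor1/\rho\rfloor}(1)\ \lesssim\ R_\rho^*\ \lesssim\ \Gamma_{\lfloor1/\rho\rfloor}(1)+1 .$$

Applying both theorems with $r=R+1$ gives a converse to the observation that replicability validates tests.

**Corollary 5.** For every $\rho$-valid algorithm with regret $R$, there is a $\rho$-replicable algorithm with regret $R'(\theta)\lesssim R(\theta)+1$ at every $\theta\in\Theta$.

**Remark (Dependence on $d$).** Some power of $d$ is needed in Theorem 3. By (5) in Appendix D, every $K$-armed class has $\Gamma_1(1)\le2\sqrt T$, whereas the unstructured minimax regret is of order $\sqrt{KT}$. We have not optimized the powers.

## 6 Regret in Particular Classes

### 6.1 Convex classes

In a convex class, $L$ links reach exactly as far as one link does with $L^2$ times less data. Consequently, every replicable algorithm can be sped up.

**Corollary 6.** Let $\Theta$ be convex, and let $1/\rho$ and $T_0=\rho^2T$ be integers.

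(a) If a $\rho$-valid algorithm has regret $R$ at horizon $T$, then some algorithm has regret $\lesssim\rho^2R(\theta)+1$ at horizon $T_0$, for all $\theta$.

(b) If some algorithm has regret $R_0$ at horizon $T_0$, then a $\rho$-replicable algorithm has regret $\lesssim\rho^{-2}(R_0(\theta)+1)$ at horizon $T$, for all $\theta$.

Part (a) transfers ordinary lower bounds, minimax or instance-dependent, to replicable algorithms with a factor $\rho^{-2}$. It covers linear bandits with a convex parameter set and Lipschitz bandits on finitely many arms.

### 6.2 Known gaps

**Corollary 7.** Consider a $K$-armed class with smallest positive gap $\Delta\le1$.

(a) If all models have the same multiset of gaps, then $R_\rho^*\lesssim1/\Delta$ for every $\rho$ and $T$.

(b) Let $K\ge3$ and $T\ge\Delta^{-2}$. If $\Theta$ consists of all vectors in $[-1,1]^K$ whose two largest entries differ by $\Delta$, then
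$$\min\Bigl\{\frac1{\rho\Delta},\frac1{\Delta^2}\Bigr\}\ \lesssim\ R_\rho^*\ \lesssim\ \min\Bigl\{\frac1{\rho\Delta},\frac1{\Delta^2}\Bigr\}.$$

Part (a) confirms the conjecture of Komiyama et al. Part (b) shows that knowing only the smallest gap leaves an overhead of $1/\rho$ throughout the range $\rho\ge\Delta$.

They further suggested that double explore-then-commit (Jin et al., 2021) might be made replicable while retaining its optimal regret. This holds when its stages have fixed lengths.

**Proposition 8.** Consider two arms with known gap $\Delta\le2$ and arbitrary real means. Let $T\ge3$ and $\ell=\log(4\log^2T/\rho)$. There is a deterministic $\rho$-replicable algorithm with regret at most
$$\frac{\log T}{2\Delta}+O\Bigl(\frac{\sqrt{\ell\log T}+\ell}{\Delta}\Bigr).$$

The constant $1/2$ is asymptotically optimal even without replicability (Garivier et al., 2016).

### 6.3 A dichotomy

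**Corollary 9.** Fix a compact $K$-armed class with finitely many connected components. Suppose that any two points of a component are joined in it by a path of finite length.

(a) If each component has an arm that is optimal on all of it, then $R_\rho^*=O(\iota^6)$.

(b) Otherwise, $R_\rho^*=\Omega(\min\{\rho^{-2},T\})$.

The constants depend only on the class.

## 7 Replicating the Numbers of Draws

This section concerns $K$-armed classes. A count-replicable algorithm may explore in an order that depends on the noise, provided that it ends with the same totals. In the corresponding game, the learner may change its arm after every link.

**Definition 5 (Count game).** Fix an integer $L\ge1$ and a cap $S>0$. Nature chooses $\theta\in\Theta$ and weights $m\in(0,S)^K$. Each of $L$ rounds proceeds as follows.

1. The learner names an arm $i$ with $m_i<S$.
2. Nature moves $\theta$ along a link of $\mathrm{diag}(m)$.
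3. Nature may raise any weights other than $m_i$, to at most $S$.

At the end, the learner pays $m_i\Delta_i(\theta)/r(\theta)$, where $i$ is the arm it named last. Let $\Lambda_{L,S}(r)$ be the value of this game.

A weight at the cap represents an arm that has already taken a large part of the horizon.

**Theorem 10.** Let $S\ge2$ be a power of two with $K\lceil128K\iota\rceil S\le T$, and let $L\ge1+4K(\log_2S)/\rho$. There is a $\rho$-count-replicable algorithm such that, for all $\theta\in\Theta$,
$$R(\theta)=O\bigl((T/S)\,\Lambda_{L,S}(r)\,r(\theta)+K^2\iota\bigr).$$

**Theorem 11.** For $T\ge2$ there is $\gamma=\exp\bigl(O(K\log K\sqrt{\log T})\bigr)$ with the following property. If a $\rho$-count-valid algorithm satisfies $R\le r$ on $\Theta$, then
$$\Lambda_{L,S}(r)\le\gamma S/T\qquad\text{whenever }S\ge\gamma T\text{ and }L\le1+1/(\gamma\rho).$$

For fixed $K$ and $\rho=T^{-a}$ with $a>0$, the two theorems match up to factors $T^{o(1)}$ in the horizon, in $\rho$, and in the regret.

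To combine them, take a power of two $S\in[\gamma T,2\gamma T]$ and the largest $L$ allowed by Theorem 11. Then apply Theorem 10 with the shortest horizon it allows. A $\rho$-count-valid algorithm with regret $R$ thereby yields a $\rho T^{o(1)}$-count-replicable algorithm with horizon $T^{1+o(1)}$ and regret $(R+1)T^{o(1)}$. In this sense, count-replicability is the right notion for tests that ignore the order of the draws.

For two unstructured arms, the relaxation does not remove the $\rho^{-2}$ term. Nature caps the unnamed arm at once and lowers the mean of the named arm for $L$ full links. The outcome is different when the best arm carries information about the other one.

**Corollary 12.** Let $\Theta=\{(x,-x):|x|\le1\}$, and write $\Delta=2|x|$.

(a) For each $\Delta\in(0,2]$, every $\rho$-replicable algorithm has regret $\Omega(\min\{1/(\rho^2\Delta),T\Delta\})$ on one of the two models with gap $\Delta$.

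(b) A single $\rho$-count-replicable algorithm has regret $O(\iota/\Delta)$ on every model with $\Delta\ge C\iota^{3/2}/(\rho\sqrt T)$, where $C$ is universal.

For example, with a constant gap and $\rho=T^{-1/4}$, replicating the sequence costs $\Omega(\sqrt T)$ and replicating the counts costs $O(\log T)$.

## 8 Related Work

Impagliazzo et al. (2022) defined replicability and proved a $\rho^{-2}$ lower bound, up to a logarithm, by varying the bias of a coin continuously. Our chains generalize that argument. Esfandiari et al. (2023) and Komiyama et al. (2024) gave replicable algorithms for $K$-armed and linear bandits.

The closest lower bounds are those of Komiyama et al. and of Deb and Banerjee (2026). The latter show that the worst-case factor multiplying $\rho^{-2}\sum_i1/\Delta_i$ is $K$, up to logarithms. For unstructured means, their dependence on $K$ is sharper than ours. We know of no earlier characterization for general classes, and no earlier separation of counts from sequences.

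**Stability and inference.** For algorithms that receive a fixed sample, Bun et al. (2023) and Kalavasis et al. (2023) related replicability to distributional notions of stability through correlated sampling. That conversion uses the whole dataset, which a bandit algorithm does not have. Neel and Roth (2018) corrected tests on bandit data using differential privacy. Chen and Lu (2026) and Wang et al. (2026) studied the variance of the counts, rather than their exact replication.

**Structured bandits.** Graves and Lai (1997) characterized asymptotic regret without replicability. The form of $\Gamma$, which compares regret with information, is inspired by the information ratio (Russo and Van Roy, 2016) and the decision–estimation coefficient (Foster et al., 2021).

**Techniques.** Exponential perturbation of a maximizer follows Kalai and Vempala (2005). Scoring by the distance to a bad set recalls propose-test-release (Dwork and Lei, 2009). We also use determinant-based phases (Abbasi-Yadkori et al., 2011) and barycentric spanners (Awerbuch and Kleinberg, 2008).

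## 9 Discussion

The $\rho^{-2}$ term arises when models that call for different arms are joined by a chain of nearly indistinguishable models. Prior knowledge reduces it by breaking such chains. Replicating only the counts reduces it when draws of the best arm make the chains longer.

Several limitations remain. Our general algorithms are not computationally efficient. Their logarithmic factors are multiplicative, so the characterization is most informative when $\rho$ is small. The lower bounds assume Gaussian noise. We do not know whether the factor $\gamma$ in Theorem 11 can be made polylogarithmic.

### 9.1 Summary for Practitioners

If all fixed-design tests must remain valid, asking for replicability costs little more. If the tests ignore the order of the draws, it suffices to replicate the counts. Knowledge that separates the models, such as known gaps, can remove the $\rho^{-2}$ overhead. Convex constraints cannot remove it when the whole sequence must be replicated.

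## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
- M. Bun et al. Stability is stable: Connections between replicability, privacy, and adaptive generalization. STOC, 2023.
- Y. Chen, J. Lu. Bandit allocational instability. arXiv:2602.07472, 2026.
- R. Deb, A. Banerjee. The cost of replicability in stochastic bandits. arXiv:2612.00944, 2026.
- C. Dwork, J. Lei. Differential privacy and robust statistics. STOC, 2009.
- H. Esfandiari, A. Kalavasis, A. Karbasi, A. Krause, V. Mirrokni, G. Velegkas. Replicable bandits. ICLR, 2023.- D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- A. Garivier, T. Lattimore, E. Kaufmann. On explore-then-commit strategies. NeurIPS, 2016.
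- T. Graves, T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 1997.
- R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC, 2022.
- T. Jin, P. Xu, X. Xiao, Q. Gu. Double explore-then-commit: Asymptotic optimality and beyond. COLT, 2021.
- A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.
- A. Kalavasis, A. Karbasi, S. Moran, G. Velegkas. Statistical indistinguishability of learning algorithms. ICML, 2023.
- J. Komiyama, S. Ito, Y. Yoshida, S. Koshino. Replicability is asymptotically free in multi-armed bandits. arXiv:2402.07391, 2024.
- T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.
- S. Neel, A. Roth. Mitigating bias in adaptive data gathering via differential privacy. ICML, 2018.
- D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
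- K. Wang, Y. Ye, H. Zhong. Toward the optimal regret–instability trade-off in multi-armed bandits. arXiv:2608.17841, 2026.

## Appendix A. Proofs on the General Bound

**Proof of Lemma 1.** Let $A'$ be the sequence produced with the same seed and an independent dataset. Since $A'$ is independent of $\mathcal D$, replicability gives
$$\mathbb E\phi_A(\mathcal D)\le\mathbb E\phi_{A'}(\mathcal D)+\rho\le\alpha+\rho .$$

For the second claim, note that $\pi_{\mathcal D}(a)$ depends only on the entries revealed by $a$. Let
$$\psi_a=\mathbf 1\{\pi_{\mathcal D}(a)>\pi_\theta(a)\},\qquad \phi_a=(1+\psi_a-\mathbb E_\theta\psi_a)/2 .$$
This test has level $1/2$ at $\theta$. Hence
$$\rho\ge\mathbb E_\theta\phi_A-\tfrac12=\tfrac12\sum_a\mathbb E_\theta\bigl[(\pi_{\mathcal D}(a)-\pi_\theta(a))\psi_a\bigr]=\tfrac12\,\mathbb E_\theta\mathrm{TV}(\pi_{\mathcal D},\pi_\theta).$$

The proofs for counts are identical, because the event $\{N=n\}$ depends only on the seed and the first $n_i$ entries of each row. ∎

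**Proof of Lemma 2.** Write $f_y=\mathbb P(Y=y\mid\mathcal D)$, $p_y=\mathbb E_\theta f_y$ and $p_y'=\mathbb E_{\theta'}f_y$. The entries on which $f_y$ depends have two laws, under $\theta$ and $\theta'$, with KL divergence at most $1/2$. By Pinsker's inequality, the minimum of their densities has integral at least $1/2$. Integrating $|p_y-p'_y|\le|f_y-p_y|+|f_y-p'_y|$ against this minimum gives
$$\tfrac12|p_y-p_y'|\le\mathbb E_\theta|f_y-p_y|+\mathbb E_{\theta'}|f_y-p'_y| .$$
Sum over $y$. By Lemma 1, each of the two sums on the right is at most $4\rho$. ∎

## Appendix B. Proofs on Algorithm 1

### B.1 Number of phases and the good event

The matrix $\beta V$ is a ridge Gram matrix with regularization $\lambda=\beta/(64d)\ge1/d$. Comparing its determinant with its trace gives
$$\det(\beta V)/\lambda^d\le(1+T)^d.\tag{2}$$

Consider a phase that ends before round $T$. Then $\beta/w_V(i)<T$, so $\|x_i\|^2_{V^{-1}}\ge w_V(i)/2$. The phase therefore multiplies the determinant by at least $3/2$. By (2), there are at most $P$ phases, whichever arms are chosen.

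We use Theorem 2 of Abbasi-Yadkori et al. (2011). With probability at least $1-\delta$, the ridge estimator satisfies, at all times,
$$\|\hat\theta-\theta\|_{\beta V}\le\sqrt{2\log(1/\delta)+\log\bigl(\det(\beta V)/\lambda^d\bigr)}+\sqrt\lambda\,\|\theta\|_2 .$$
Take $\delta=\rho/(4T)$ and call this event $\mathcal G$. Each term on the right is at most $\sqrt\beta/8$, so $\|\hat\theta-\theta\|_V\le1/4$ on $\mathcal G$.

Since $V\preceq(T/16)I$, some point of $\mathcal C$ is within $1/4$ of $\theta$ in $\|\cdot\|_V$. Hence $\|\bar\theta-\theta\|_V\le3/4$ on $\mathcal G$. In particular, $\theta$ and $\bar\theta$ are linked, and
$$|s_i(\bar\theta)-s_i(\theta)|\le1\quad\text{for every arm in every phase.}\tag{3}$$

### B.2 Replicability

Define the *ideal run* by using $\theta$ in place of $\bar\theta$. Its draws depend only on $\theta$ and the seed.

Condition on its earlier phases. For all real $z$,
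$$\mathbb P(E_i>z+2)\ge e^{-2/b}\,\mathbb P(E_i>z).$$
Thus the probability that arm $i$ wins Step 5 by more than $2$ is at least $e^{-2/b}$ times the probability that it wins. Summing over $i$, the winning margin exceeds $2$ with probability at least $1-2/b$.

So all phases of the ideal run have such a margin with probability at least $1-2P/b=1-\rho/2$. On this event and $\mathcal G$, induction and (3) show that the actual run equals the ideal run. Two actual runs therefore differ with probability at most $\rho/2+2\delta\le\rho$.

### B.3 Regret bound

With probability at least $1-1/T$, all perturbations are at most $M-2$. Assume this event and $\mathcal G$.

By the definition of $\Gamma_M(r)$, some arm $j$ has $Z_j\cap B_V(\bar\theta,M)=\emptyset$, so $s_j(\bar\theta)=M$. The chosen arm $i$ then has $s_i(\bar\theta)\ge2$. By (3), $\theta\notin Z_i$. The regret of the phase is therefore at most
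$$\bigl(\beta/w_V(i)+1\bigr)\Delta_i(\theta)\le\beta\,\Gamma_M(r)\,r(\theta)+2 .$$

The failure events contribute at most $4$ in expectation. Hence
$$R(\theta)\le P\beta\,\Gamma_M(r)\,r(\theta)+2P+4 .$$
Finally, $P\beta=O(d^2\iota^2)$ and $M=O(d\iota^2/\rho)$. By (1), $\Gamma_M(r)=O(d^2\iota^4)\,\Gamma_{\lfloor1/\rho\rfloor}(r)$. This proves Theorem 3. ∎

## Appendix C. Proofs on the Lower Bound

**Proof of Theorem 4.** Let $L=\lfloor1/\rho\rfloor$, $q=d+1$ and $k=32q^2$. Fix a design $V$ and a model $\theta$, and put $W=V/k^2$. We find one arm that is affordable throughout $B_V(\theta,L)$.

**(A) Extract a random arm from the algorithm.** Let $s$ be uniform on $(0,1)$ and independent of everything else. Let $\tau$ be the first round with $\sum_{t\le\tau}w_W(I_t)\ge s$. It exists because $w_W\ge1/T$. Denote the law of $I_\tau$ under a model $\theta'$ by $p_{\theta'}$.

Given the run, $\tau=t$ has probability at most $w_W(I_t)$. Hence $p_{\theta'}(i)\le w_W(i)\,\mathbb E_{\theta'}N_i$. Define
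$$g_i(\theta')=\frac{\Delta_i(\theta')}{w_W(i)\,r(\theta')}.$$
The assumption $R\le r$ gives
$$\sum_ip_{\theta'}(i)\,g_i(\theta')\le1 .\tag{4}$$

**(B) Its law is nearly constant on the ball.** For fixed $s$, the prefix $(I_1,\dots,I_\tau)$ uses only the rewards observed before round $\tau$. For any two models, the Cauchy–Schwarz inequality gives
$$\sum_{t<\tau}\bigl(x_{I_t}^\top(\theta'-\theta'')\bigr)^2\le\|\theta'-\theta''\|_W^2\sum_{t<\tau}w_W(I_t)\le\|\theta'-\theta''\|^2_W .$$
After averaging over $s$, this has two consequences.

- By Lemma 2, $\mathrm{TV}(p_{\theta'},p_{\theta''})\le8\rho$ along every link of $W$.
- By the chain rule for KL divergence and Pinsker's inequality, $\mathrm{TV}(p_{\theta'},p_{\theta''})\le\|\theta'-\theta''\|_W/2$ for every pair.

Let $\theta'\in B_V(\theta,L)$. It is within $\lceil L/k\rceil$ links of $W$ from $\theta$. If $\rho\le1/(32q)$, the first bound gives
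$$\mathrm{TV}(p_\theta,p_{\theta'})\le8/k+8\rho\le1/(2q).$$
Otherwise $L<32q$, so $\|\theta-\theta'\|_W\le L/k\le1/q$. The second bound then gives the same conclusion.

Combining this with (4) and Markov's inequality, every $\theta'\in B_V(\theta,L)$ satisfies
$$p_\theta\{i:g_i(\theta')>3q\}\le\frac1{3q}+\frac1{2q}<\frac1q .$$
So for any $q$ models in the ball, some arm has $0\le g_i\le3q$ at all of them.

**(C) Pass from $q$ models to the whole ball.** Let
$$v(\theta')=\bigl(\max_j\mu_j(\theta'),\,\theta'\bigr)/r(\theta')\in\mathbb R^q .$$
Then $g_i(\theta')=\langle(1,-x_i),v(\theta')\rangle/w_W(i)$ is linear in $v(\theta')$.

The vectors $v(\theta')$, $\theta'\in B_V(\theta,L)$, form a bounded set. Choose among them a basis of their span whose determinant, in absolute value, is at least half the supremum. By Cramer's rule, every vector in the set is a combination of this basis with coefficients in $[-2,2]$.

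Apply (B) to the models in the basis. The resulting arm has $g_i\le6q^2$ on the entire ball. Since $w_W\le k^2w_V$, its ratio in Definition 4 is at most $6q^2k^2=6144q^6$. ∎

## Appendix D. Proofs on Particular Classes

Throughout, $L=\lfloor1/\rho\rfloor$. In a $K$-armed class, a link of $\mathrm{diag}(m)$ changes coordinate $i$ by at most $1/\sqrt{m_i}$, and $1/w_V(i)\le m_i$.

**Proof of Corollary 6.** By convexity and the triangle inequality,
$$B_V(\theta,L)=\{\theta'\in\Theta:\|\theta'-\theta\|_V\le L\}=B_{V/L^2}(\theta,1).$$
Also,
$$w_V(i)=L^{-2}\bigl(\|x_i\|^2_{(V/L^2)^{-1}}+1/T_0\bigr).$$
Hence $\Gamma_L(r)$ at horizon $T$ equals $L^2$ times $\Gamma_1(r)$ at horizon $T_0$.

For (a), apply Theorem 4 with $r=R+1$, and then Theorem 3 with horizon $T_0$ and replicability parameter $1$. For (b), apply Theorem 4 with horizon $T_0$, parameter $1$ and $r=R_0+1$, and then Theorem 3. ∎

**Proof of Corollary 7(a).** Fix $V=\mathrm{diag}(m)$ and a ball $B$. We maintain a gap value $g$ such that the set $J=\{i:\Delta_i(\theta')\le g\}$ is the same for all $\theta'\in B$. Initially $g$ is the largest gap and $J=[K]$. Let $j\in J$ have the smallest weight.

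If $g=0$, arm $j$ has ratio zero. If $0<g\le K/\sqrt{m_j}$, its ratio is at most $m_jg\le K^2/g\le K^2/\Delta$.

Otherwise, two consecutive gap values $g'<g''\le g$ differ by more than $1/\sqrt{m_j}$. The set $\{i:\Delta_i\le g'\}\subseteq J$ has constant size. If it changed along a link in $B$, two arms of $J$ would exchange sides. Their difference would change by more than $2/\sqrt{m_j}$, which is impossible. So we may replace $g$ by $g'$ and repeat.

Thus $\Gamma_L(1)\le K^2/\Delta$ for every $L$, and Theorem 3 applies. ∎

**Proof of Corollary 7(b).** For the upper bound, fix a ball $B$. Among the arms that are optimal somewhere in $B$, let $j$ have the smallest weight. The mean of each such arm varies by at most $2L/\sqrt{m_j}$ over $B$. Comparing with a point where $j$ is optimal gives
$$\Delta_j(\theta')\le4L/\sqrt{m_j}\qquad(\theta'\in B).\tag{5}$$
This inequality holds in every $K$-armed class.

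If $j$ is optimal throughout $B$, its ratio is zero. Otherwise some link changes the optimal arm. The difference of the two arms involved changes by at least $2\Delta$ and at most $2/\sqrt{m_j}$, so $m_j\le\Delta^{-2}$. With (5) and $\Delta_j\le2$,
$$\Gamma_L(1)\le\min\{4L/\Delta,\,2/\Delta^2\}.$$

For the lower bound, take $\theta=(\Delta,0,\dots,0)$ and $V=I/(2\Delta^2)$, so that $w_V\le3\Delta^2$. If the learner names $i\ne1$, nature lowers coordinate $i$ by $\Delta$ per link, stopping at $-1$. If the learner names arm $1$, nature first swaps coordinates $1$ and $2$ and then lowers coordinate $1$.

Since $K\ge3$, another coordinate remains zero, so both chains stay in $\Theta$. The named arm ends with gap at least $\min\{L\Delta,1\}$. Hence
$$\Gamma_L(1)\ge\tfrac13\min\{L/\Delta,\,1/\Delta^2\}.$$
Theorems 3 and 4 finish the proof. ∎

**Proof of Proposition 8.** Put
$$k=\lceil\log T\rceil,\quad n_1=\Bigl\lceil\frac{4\ell}{\Delta^2}\Bigr\rceil,\quad n_2=\Bigl\lceil\frac{(1+1/k)(\sqrt\ell+\sqrt{\log T})^2}{2\Delta^2}\Bigr\rceil,\quad s^2=\frac{1+1/k}{n_2}.$$
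Run the following stages on fresh rewards, stopping at round $T$.

1. Draw each arm $n_1$ times, and call the empirically better arm the leader.
2. Draw the leader $kn_2$ times and the other arm $n_2$ times. Commit to the leader if its empirical advantage in this stage is at least $\Delta-s\sqrt{2\ell}$.
3. Otherwise, draw each arm $\lceil4\log T/\Delta^2\rceil$ times and commit to the empirically better one.

By the subgaussian tail bound, the leader is wrong with probability at most $e^{-\ell}$. A correct leader is rejected with probability at most $e^{-\ell}$. Each run therefore follows one fixed sequence with probability at least $1-2e^{-\ell}\ge1-\rho/2$, which proves replicability.

Since $s(\sqrt{2\ell}+\sqrt{2\log T})\le2\Delta$, a wrong leader is accepted with probability at most $1/T$. Stage 3 also errs with probability at most $1/T$. The regret is thus at most
$$\Delta(n_1+n_2)+2e^{-\ell}\Delta\bigl(kn_2+\lceil4\log T/\Delta^2\rceil\bigr)+2\Delta .$$
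The claim follows from $e^{-\ell}\le1/(4\log^2T)$. ∎

**Proof of Corollary 9.** (a) Choose $\eta>0$ such that distinct components are at Euclidean distance at least $\eta$. If all weights exceed $\eta^{-2}$, every ball lies in one component, and its common optimal arm has ratio zero. Otherwise, the arm with the smallest weight has ratio at most $2/\eta^2$. Apply Theorem 3.

(b) Fix $\theta$ in a component with no common optimal arm. There are constants $c,D>0$ such that, for each arm $i$, a path of length at most $D$ leads from $\theta$ to a model with $\Delta_i\ge c$. For $V=(L/D)^2I$, each path can be cut into $L$ links. Thus
$$\Gamma_L(1)\ge\frac{c}{(D/L)^2+1/T},$$
and Theorem 4 applies. ∎

## Appendix E. Proofs on Count Replicability

### E.1 Proof of Theorem 10

Let $v_\ell(\theta,m)$ be the value of the count game from position $(\theta,m)$ with $\ell\ge1$ rounds left. Set it to infinity when all weights equal $S$. Nature may move along a link without raising any weight, so
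$$v_{\ell+1}(\theta,m)\ge v_\ell(\theta',m)\quad\text{whenever }\theta,\theta'\text{ are linked by }\mathrm{diag}(m).\tag{6}$$
In particular, $v_\ell$ is nondecreasing in $\ell$. Put $G=\Lambda_{L,S}(r)$ and $n=\lceil128K\iota\rceil$.

> **Algorithm 2.** Draw $\ell$ uniformly from $\{2,\dots,L\}$ using the seed, and set $m=(1,\dots,1)$. Repeat:
>
> 1. Bring each arm $i$ up to $nm_i$ draws. Let $\bar\theta\in\mathcal C$ be nearest to the vector of sample means in $\|\cdot\|_{\mathrm{diag}(m)}$.
> 2. If $v_\ell(\bar\theta,m)>G$, leave the loop.
> 3. Otherwise, double $m_i$ for an arm $i$ that is an optimal move of the learner at $(\bar\theta,m)$ with $\ell$ rounds left.
>
> Give all remaining rounds to the first arm with $m_i=S$.

While all weights are below $S$, we have $v_\ell\le v_L\le G$. So the loop ends with some weight at $S$, after at most $KnS\le T$ draws. The final weights determine the counts.

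Consider the event that, for each arm and each power of two $u\le S$, the mean of its first $nu$ rewards has error at most $1/(4\sqrt{Ku})$. It fails with probability at most $2KTe^{-4\iota}\le\rho/(4T)$. On this event, $\bar\theta$ and $\theta$ are always linked, as in Appendix B.1. Hence, whenever $m_i$ is doubled,
$$v_{\ell-1}(\theta,m')\le G\quad\text{for all }m'\in(0,S]^K\text{ with }m'\ge m\text{ and }m_i'=m_i.\tag{7}$$

**Regret.** In (7), put all other weights at $S$. The learner is then forced to name $i$, so $m_i\Delta_i(\theta)\le Gr(\theta)$. Each arm thus costs at most $2n(Gr(\theta)+1)$ during the loop. The arm used afterwards has gap at most $2Gr(\theta)/S$. Since $Kn\le T/S$, the stated bound follows. The failure event contributes at most $1$.

**Replicability.** Let $M_\ell$ be the coordinatewise minimum of all $m\in\{1,2,4,\dots,S\}^K$ with $v_\ell(\theta,m)>G$. This set contains $(S,\dots,S)$, and it does not depend on the data.

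By (7), the weights never exceed, in any coordinate, a dyadic vector $m'$ with $v_{\ell-1}(\theta,m')>G$. By (6), the final vector $m$ satisfies $v_{\ell+1}(\theta,m)>G$. Therefore
$$M_{\ell+1}\le m\le M_{\ell-1}.$$

The sequence $M_\ell$ is nonincreasing and changes at most $K\log_2S$ times. So the two bounds differ for at most $2K\log_2S$ values of $\ell$, an event of probability at most $\rho/2$. Adding the failure probabilities of the two runs gives at most $\rho$. ∎

### E.2 Proof of Theorem 11

Set
$$h=\lceil\sqrt{\log T}\rceil,\quad H=K(h+1),\quad \eta=\tfrac12K^{-H-1},\quad \gamma=8KT^{1/h}/\eta^2 .$$

**(A) Turn weights into budgets.** Given weights $m$, define budgets $b$ as follows. If $m_i=S$, let $b_i=T$. Otherwise, let $b_i$ be the largest element of $\{0\}\cup\{T^{j/h}:j=0,\dots,h-1\}$ that is at most $m_iT/(KS)$.

Then $b\le\eta^2m$. During a play of the game, $b$ changes at most $H$ times. Moreover,
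$$m_i\le(KS/T)\,T^{1/h}\max\{1,b_i\}\qquad\text{if }m_i<S.\tag{8}$$

Let $e_i(\theta,b)$ be the probability that arm $i$ is the first arm for which the algorithm requests more draws than its budget. Let $e=\sum_ie_i$, the probability that some count exceeds its budget. All these events depend only on the seed and the entries within the budgets.

**(B) The learner's strategy.** The learner names an arm maximizing $e_i(\theta,b)$. This is legal whenever $e>0$, because a budget of $T$ cannot be exceeded.

Suppose that nature moves to $\theta'$. Then $\|\theta-\theta'\|_{\mathrm{diag}(b)}\le\eta$, so Pinsker's inequality gives
$$\mathbb P_{\theta'}(N_i>b_i)\ge e_i(\theta',b)\ge e(\theta,b)/K-\eta/2 .\tag{9}$$
Nature cannot change $b_i$. Hence the next value of $e$ is at least $e/K-\eta/2$.

If no budget changes, we have a better bound. Lemma 2, applied to the indicator that some count exceeds its budget, shows that the next value is at least $e-8\rho$.

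Initially the budgets sum to less than $T$, so $e=1$. We need the weaker bound at most $H$ times. Therefore, at the start of every round,
$$e\ \ge\ K^{-H}-\frac\eta2\sum_{j\ge0}K^{-j}-8\rho(L-1)\ \ge\ 2K\eta-2\eta\ \ge\ K\eta .$$

**(C) The payoff.** In the last round, (9) gives $\mathbb P_{\theta'}(N_i>b_i)\ge\eta/2$. Hence
$$r(\theta')\ge R(\theta')\ge\Delta_i(\theta')\max\{1,b_i\}\,\eta/2 .$$
By (8), the payoff is at most $2KT^{1/h}S/(\eta T)\le\gamma S/T$. ∎

### E.3 Proof of Corollary 12

(a) Let $L=\lfloor1/\rho\rfloor$ and $V=(2L^2/\Delta^2)I$. The ball $B_V(0,L)$ contains both models with gap $\Delta$, and each arm is suboptimal in one of them. Apply Theorem 4 with $r=R+\epsilon$, and let $\epsilon\to0$. One of the two models has regret
$$\Omega\Bigl(\frac{\Delta}{\Delta^2/L^2+1/T}\Bigr).$$

(b) In Theorem 10, take the largest admissible $S$ and the smallest admissible $L$. If no $S$ is admissible, then $T=O(\iota)$ and any fixed sequence suffices. Otherwise $T/S=O(\iota)$, $L=O(\iota/\rho)$, and
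$$\Delta_0:=4L/\sqrt S=O\bigl(\iota^{3/2}/(\rho\sqrt T)\bigr).$$
Let $r=1/\Delta$ on models with gap $\Delta\ge\Delta_0$, and let $r=S\Delta_0$ elsewhere.

The learner names a currently optimal arm whenever both arms are legal. Let $i$ be the arm named in the last such round. After that round, its gap is at most $2/\sqrt{m_i}$.

In any later round, the other weight equals $S$. The learner keeps naming $i$, so $m_i$ stays fixed, and each link changes $\mu_1-\mu_2$ by at most $2/\sqrt S$. At the end,
$$\Delta_i\le2/\sqrt{m_i}+\Delta_0/2 .$$

If $\Delta_i\ge\Delta_0$, the payoff is $m_i\Delta_i^2\le16$. Otherwise it is at most $1$. Hence $\Lambda_{L,S}(r)\le16$, and Theorem 10 gives the claim. ∎
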